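# The $O(\sqrt r\,L)$ Iteration Bound for Linear Complementarity Problems over Homogeneous Cones Is Conditionally Optimal in Both Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a homogeneous cone of rank $r$, path-following methods gain $L$ bits of accuracy in $O(\sqrt r\,L)$ iterations. We prove, under a sequentiality hypothesis, that this bound cannot be lowered by a polynomial factor for any polynomial relation between $r$ and $L$. The hypothesis holds, for instance, if iterated hashing or repeated modular squaring has no polynomial parallel speedup. The result covers every method whose iterations are Boolean circuits of polynomial size and subpolynomial depth. It follows from an unconditional reduction that turns a reversible circuit with $S$ wires and $TJ$ gates into a problem of rank $r\le T^{2+\delta}S^{O_\delta(1)}$, with a centered starting point and $L=O(J\log^2r)$. We also prove that rank three is P-hard. Under the same hypothesis, semidefinite problems of order $n$ need $n^{2-o(1)}$ iterations at $L=n^2$. The problem over the nonnegative orthant is not settled here.

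## 1. Introduction

Soon after Karmarkar's paper [1], Renegar [2] showed that a linear program with $r$ inequalities can be solved in $O(\sqrt r\,L)$ Newton steps. The predictor-corrector algorithm of Mizuno, Todd and Ye (MTY) [3] has the same bound, and so does its extension to the monotone linear complementarity problem (LCP) [4]. Nesterov and Nemirovskii [5] obtained the bound for every cone with an $r$-self-concordant barrier. For homogeneous cones, which include the orthant and the semidefinite cone, the best such $r$ is the rank [6]; see [7] for algorithms on this class. Throughout, $L$ is the number of bits of accuracy gained, not the input length.

Many later papers redesign the steps and arrive at the same order. Fang and Yu [8], for example, let the MTY corrector reduce the duality gap as well. Their bound is again $O(\sqrt r\,L)$. (Their improved constant does not follow from their proof, which bounds a minimum from below by its larger argument.) This raises the question whether any redesign of the predictor and the corrector can lower the order. Other barriers help when the dimension is below the rank [9, 10], but not otherwise.

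The known lower bounds are of three kinds. Some restrict the steps or the trajectory [11, 12]. Others restrict the access to the data, to an oracle [13] or to arithmetic without bit operations [14]. The third kind encodes computations in convex programs and so applies to all algorithms. The classical encodings [15, 16] spend at least one unit of rank on each gate. Encodings based on proof systems [17, 18] tolerate errors but have quasi-polynomial size. None of these encodings gives the product $\sqrt r\,L$, which exceeds the rank once $L>\sqrt r$.

This paper obtains the product for homogeneous cones, assuming that narrow circuits are inherently sequential (Hypothesis 2.1). For fixed $a,\varepsilon>0$, no method with parallelizable iterations gains $r^a$ bits in $O(r^{1/2+a-\varepsilon})$ iterations. The hypothesis follows from the assumptions behind time-lock puzzles [19] and iterated sequential functions [20].

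The proof has two parts. First, a block of $T$ gates is encoded, with polynomial error growth, in a matrix inequality of order about $T^2$. This part combines quantum fingerprints [21], Ta-Shma's bias amplification [22], sparse Fourier sums of squares [23], and sum-of-squares certificates of code distance [24].

Placing $J$ such inequalities side by side would multiply the rank by $J$ and give only $\sqrt{rL}$. The second part is the main point: all $J$ blocks use one cone, at different scales, so that the rank does not depend on $J$.

Section 2 describes the problem and the construction. Section 3 proves the reduction and the lower bound. Section 4 treats rank three, semidefinite problems and iterated functions.

## 2. Description of the Problem and the Construction

Let $\mathcal C$ be a homogeneous cone of rank $r$, with an $r$-self-concordant barrier $F$, and let $\mathcal L$ be a subspace. We consider the monotone LCP

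$$x\in\mathcal C\cap(x^0+\mathcal L),\qquad y\in\mathcal C^*\cap(c+\mathcal L^\perp),\qquad\langle x,y\rangle=0.\tag{2.1}$$

It is the optimality system for minimizing $\langle c,x\rangle$ over $\mathcal C\cap(x^0+\mathcal L)$.

Put $\varphi(x)=\langle c,x\rangle+F(x)$ on the strictly feasible points. The instance is *centered* if $\varphi(x^0)\le\inf\varphi+1/40$. The Newton decrement $\lambda$ at $x^0$ satisfies $\lambda-\ln(1+\lambda)\le\varphi(x^0)-\inf\varphi$, so a centered instance has $\lambda<1/4$. This is the analogue of starting in the narrow MTY neighborhood at $\mu=1$.

An *$L$-bit solution* is a feasible $x$ whose objective value is within $2^{-L}$ of the optimum. Any feasible pair with $\langle x,y\rangle\le2^{-L}$ supplies one. From a centered start, $O(\sqrt r(L+\log r))$ Newton steps suffice [5].

Let $\Lambda$ be the bit length of the instance plus $L$. By a *method* we mean an algorithm each of whose iterations is computed by a Boolean circuit of size $\Lambda^{O(1)}$ and depth $\Lambda^{o(1)}$. Initialization and output count as iterations. Since linear systems can be solved in polylogarithmic depth [25], an iteration may solve polynomially many Newton systems, with polynomially many digits, and compare polynomially many trial steps. No neighborhood or search direction is prescribed.

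A *reversible circuit* on $S$ wires is a sequence of gates, each of which permutes the values of at most three wires by a bijection of their joint assignments.

**Hypothesis 2.1.** There is no $\varepsilon>0$ for which Boolean circuits of polynomial size and depth $O(N^{1-\varepsilon})$ evaluate all reversible circuits with $N$ gates and at most $N^\varepsilon$ wires.

We now define the cones. Let $\mathcal C(n,n_1,n_2)$ be the set of tuples $x=(\xi,G,\tau,H,K,V)$ such that

$$\begin{pmatrix}\xi I_{n_1}&H^T&K\\H&G&V\\K^T&V^T&Z\end{pmatrix}\succeq0\quad\text{for some }Z\text{ with }\operatorname{tr}Z=\tau.\tag{2.2}$$

Here $G$ and $Z$ are symmetric, of orders $n$ and $n_2$. Taking Schur complements, $x$ is interior exactly when $\xi>0$ and

$$\Sigma:=G-\frac{HH^T}\xi\succ0,\qquad\sigma:=\tau-\frac{\|K\|_F^2}\xi-\Big\|\Sigma^{-1/2}\Big(V-\frac{HK}\xi\Big)\Big\|_F^2>0.\tag{2.3}$$

We use the barrier $F=-\ln\xi-\ln\det\Sigma-\ln\sigma$.

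For $\gamma,u\in\mathbb F_2^S$ write $\chi_\gamma(u)=(-1)^{\gamma\cdot u}$ and $\hat u=((-1)^{u_i})_i$. For $\mathcal A\subseteq\mathbb F_2^S$, let $\mathcal P(\mathcal A)$ be the span of the $\chi_\gamma$ with $\gamma\in\mathcal A$. This space is invariant under translations of $u$.

Let $\ell$ be a linear functional on the real functions on $\mathbb F_2^S$. It is *$\mathcal A$-positive* if $\ell(f^2)\ge0$ for all $f\in\mathcal P(\mathcal A)$. It is *pinned* if, for some $i$, it annihilates every function that vanishes on $\{u_i=1\}$.

A *$\lambda$-test of size $D$* is a list $(\gamma(z))_{z\in\mathbb F_2^k}$ and a set $\mathcal A$ containing $0$ and the list, with $2^k,|\mathcal A|\le D$, such that $p=\mathbb E_z\chi_{\gamma(z)}$ satisfies

$$\ell(p^2)\le\lambda^2\ell(1)\quad\text{for every pinned }\mathcal A\text{-positive }\ell.\tag{2.4}$$

Enlarging $\mathcal A$ preserves (2.4).

### 2.1. Main Steps of the Reduction

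*Step 0.* Take a reversible circuit with $TJ$ gates and an input $s_0\in\mathbb F_2^S$. Add idle wires so that $S\ge2^{16}$. Cut the circuit into blocks $f_1,\dots,f_J$ of $T$ gates. Write $s_j=f_j(s_{j-1})$; the reduction does not compute these states.

*Step 1.* Choose a power of two $\lambda$ with $1/8<\lambda^2(T+1)\le1/2$, and take the $\lambda$-test of Lemma 3.4. Add to $\mathcal A$ all prefixes $(\gamma_1,\dots,\gamma_i,0,\dots,0)$ of the listed vectors. Put $\mathcal A^+=\mathcal A+\{\text{vectors of weight at most }3\}$.

*Step 2.* Let block $j$ have gates $g_1,\dots,g_T$. Consider all functionals $\ell_0,\dots,\ell_T$ with $\ell_t(1)=1$ and

$$\ell_t(\chi_\gamma)=\ell_{t-1}(\chi_\gamma\circ g_t)\qquad(\gamma\in\mathcal A+\mathcal A,\ 1\le t\le T).\tag{2.5}$$

Let $\mathcal X_j$ be the affine space of block diagonal matrices whose blocks are $(\ell_t(\chi_{\gamma+\gamma'}))_{\gamma,\gamma'\in\mathcal A^+}$, $0\le t\le T$. The conditions (2.5) are linear equations among their entries. Append an identity block so that the order $n$ is a power of two. Then $n\ge S$, and every $X\in\mathcal X_j$ has unit diagonal. With $e_i$ the unit vectors, define the following vectors of off-diagonal entries:

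$$\alpha(X)=(\ell_0(\chi_{e_i}))_{i\le S},\qquad\beta(X)=(\ell_T(\chi_{e_i}))_{i\le S}.$$

*Step 3.* Set

$$\zeta=n^{-8},\quad\Delta=n^{16},\quad\theta=\Delta^{-6},\quad\kappa=\theta^2,\quad m=\log_2\Delta,\quad R=Jm.$$

Introduce variables $X_j\in\mathcal X_j$. Write $\alpha_j=\alpha(X_j)$, $\beta_j=\beta(X_j)$, $\beta_0=\hat s_0$ and $\alpha_{J+1}=0$. For $1\le k\le R$, put $Y_k=[X_j,\ \zeta I]$ if $k=jm$ (a *working stage*), and $Y_k=[I,\ 0]$ otherwise (an *idle stage*).

*Step 4.* In $\mathcal C(n,\,nR,\,2nR+J+1)$, partition $H=[H_1,\dots,H_R]$ into square blocks and write $V=[V_0,V_1,\dots,V_R]$. Partition $K=(K_{ik})$ accordingly, with $1\le i\le R$ and $0\le k\le R$. Impose

$$\xi=1,\qquad G=I,\qquad K_{ik}=0\ \ (i\le k),\qquad V_k=\theta^{3k}Y_k\ \ (k\ge1).$$

Require the $j$th column of $V_0$, for $1\le j\le J+1$, to be $n^{-1}\kappa^{jm}(\alpha_j-2\beta_{j-1})$ padded with zeros. The objective is

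$$\langle c,x\rangle=\tau-2\sum_{k=1}^R\theta^{3k-1}\operatorname{tr}H_k.\tag{2.6}$$

*Step 5.* Let $x^0$ be the feasible point with $H=0$, $K=0$, all $X_j=I$, and $\sigma=1$. Define $L$ by $2^{-L}=n^{-3}\kappa^{2(J+1)m}$. Given an $L$-bit solution, return the signs of the entries of $\beta_J$.

## 3. Correctness and Complexity Analysis

**Lemma 3.1.** *The cone $\mathcal C(n,n_1,n_2)$ is homogeneous of rank $n+2$, and $F$ is an $(n+2)$-self-concordant barrier for it.*

*Proof.* The cone is convex. It is closed and pointed, because a positive semidefinite matrix (2.2) is bounded in terms of its tuple.

Apply to (2.2) a congruence by an invertible block lower triangular matrix whose first and last diagonal blocks are scalar. The first block stays scalar, and $Z$ enters only the last block, through a scalar multiple of itself. So the congruence induces a linear automorphism of the cone, and it changes $F$ by a constant. At an interior point we can choose $Z$ so that the last Schur complement is scalar. Block Cholesky factorization then moves the point to $(1,I,1,0,0,0)$. This proves homogeneity, and it suffices to check self-concordance at this point.

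Expanding (2.3) in a direction $(a,A,b,H,K,V)$, with Frobenius norms, gives

$$F''=a^2+\|A\|^2+b^2+2(\|H\|^2+\|K\|^2+\|V\|^2),$$

$$\begin{aligned}-\tfrac12F'''={}&a^3+\operatorname{tr}A^3+b^3+3a(\|H\|^2+\|K\|^2)+3\operatorname{tr}A(HH^T+VV^T)\\&+3b(\|K\|^2+\|V\|^2)+6\langle V,HK\rangle.\end{aligned}$$

Let $Q$ be the symmetric $3\times3$ matrix with diagonal $(|a|,\|A\|,|b|)$ and with $Q_{12}=\|H\|$, $Q_{13}=\|K\|$, $Q_{23}=\|V\|$. Then

$$|F'''|\le2\operatorname{tr}Q^3\le2(\operatorname{tr}Q^2)^{3/2}=2(F'')^{3/2}.$$

Also, $F$ tends to infinity at the boundary and is logarithmically homogeneous of degree $n+2$. No barrier has a smaller parameter, since the cone has $\mathbb R_+^{n+2}$ as a section through its interior [5]. For a homogeneous cone the least parameter equals the rank [6]. □

The next three lemmas construct the tests.

**Lemma 3.2.** *Let $h=\lceil\log_2S\rceil\ge16$. There is a $(1/h)$-test of size $S^{O(1)}$.*

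*Proof.* Let $d=\lceil\sqrt h\rceil$ and $l=\lceil h/\log_2d\rceil$, and let $q\in[h^4,2h^4)$ be a power of two. Then $d^l\ge S$, $ld/q\le h^{-2}$ and $q^{l+d}=S^{O(1)}$.

Assign to the wires distinct monomials in $z_1,\dots,z_l$ of individual degrees below $d$. Let $P_u\in\mathbb F_q[z_1,\dots,z_l]$ be the sum of the monomials of the wires with $u_i=1$. The list consists of the linear forms $u\mapsto\operatorname{Tr}(bP_u(z))$ for $(z,b)\in\mathbb F_q^{l+1}$. Thus $p(u)=\Pr_z[P_u(z)=0]$.

A *view* is obtained by fixing $z_1,\dots,z_k$, for some $0\le k<l$, and taking the coefficient of one monomial in $z_{k+2},\dots,z_l$. It is a polynomial in $z_{k+1}$ of degree below $d$ that depends linearly on $u$. There are at most $lq^l$ views, and the functions of one view are spanned by at most $q^d$ characters. Let $\mathcal A$ index all these characters. Every nonnegative function of one view is then the square of a member of $\mathcal P(\mathcal A)$.

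Let $\ell$ be $\mathcal A$-positive and pinned at wire $i$, whose monomial is $z_1^{a_1}\cdots z_l^{a_l}$. Let $Z_k(u)$ be the probability, over $z_1,\dots,z_k$, that the coefficient of $z_{k+1}^{a_{k+1}}\cdots z_l^{a_l}$ in $P_u$ vanishes. Then $Z_0=1-u_i$ and $Z_l=p$.

A nonzero view has fewer than $d$ roots. Hence $Z_k+d/q-Z_{k+1}$ is an average of nonnegative functions of single views. Since $\ell(Z_0)=0$, we get $\ell(p)\le h^{-2}\ell(1)$. Finally, $p-p^2=\mathbb E_z(1_{P_u(z)=0}-p)^2$ gives $\ell(p^2)\le\ell(p)$. □

The following lemma is Ta-Shma's argument [22], with a complete outer graph, carried out in the seminorm defined by $\ell$.

**Lemma 3.3.** *Suppose there is a $\lambda$-test of size $D$, with $\lambda<1$ and list indexed by $\mathbb F_2^k$. For integers $w\ge2$ and $t\ge1$, there is a $(w^2\lambda^{w-1})^t$-test of size $2D^{2w}(2wk/\lambda)^{2wt}$.*

*Proof.* Let $\mathbb G=(\mathbb F_2^k)^w$. By [26], there is an explicit multiset in $\mathbb G$ on which every nontrivial character has mean at most $\lambda$ in absolute value. Its size $d$ is a power of two with $2\le d\le(2wk/\lambda)^2$.

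On $\mathbb R^{\mathbb G}$, let $A$ average over shifts by this multiset, let $U$ project onto the constants, and put $E=A-U$. Then $\|E\|\le\lambda$. Let $\Pi_i(u)$ be diagonal, with entry $\chi_{\gamma(z_i)}(u)$ at $z=(z_1,\dots,z_w)$. Define

$$Q=A\Pi_1A\Pi_2\cdots A\Pi_w,\qquad v^l=Q^l\mathbf1,\qquad p'=\mathbb E_zv^t_z.$$

Expanding the products writes $p'$ as an average of $2^{wk}d^{wt}$ characters; these form the new list. The entries of $v^l$ together involve a set $\Gamma_l$ of at most $D^wd^{wl}$ characters. Let $\mathcal A'$ be the union, over $l\le t$, of $\Gamma_l+\mathcal A+\dots+\mathcal A$ with $w$ copies of $\mathcal A$. This has the stated size.

Let $\ell$ be pinned and $\mathcal A'$-positive. On vectors with entries in $\mathcal P(\mathcal A')$, the formula $\|v\|_\ell^2=\mathbb E_z\ell(v_z^2)$ defines a seminorm. It has three properties.

(i) For a constant matrix $B$ we have $\|Bv\|_\ell\le\|B\|\|v\|_\ell$, since $\|B\|^2I-B^TB\succeq0$.

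(ii) We have $\|\Pi_iv\|_\ell=\|v\|_\ell$.

(iii) If $v_z\mathcal P(\mathcal A)\subseteq\mathcal P(\mathcal A')$ for all $z$, then $\|pv\|_\ell\le\lambda\|v\|_\ell$. Indeed, $f\mapsto\ell(v_z^2f)$ is pinned and $\mathcal A$-positive.

For $i<j$ we have $U\Pi_iA\Pi_{i+1}\cdots A\Pi_{j-1}U=p^{j-i}U$. This holds because, for fixed shifts, the factors read distinct coordinates of a uniform point of $\mathbb G$. Substitute $A=U+E$ in $Q$ and group the terms by the first and last occurrence of $U$:

$$Q=E\Pi_1\cdots E\Pi_w+\sum_{1\le i\le j\le w}(E\Pi_1\cdots E\Pi_{i-1})\,p^{j-i}U\Pi_j\,(E\Pi_{j+1}\cdots E\Pi_w).$$

There are at most $w^2$ terms, and each has at least $w-1$ factors $E$ or $p$. Each has exactly $w$ factors $\Pi_i$ or $p$, so (i)–(iii) apply throughout when the term acts on $v^l$. Therefore $\|v^{l+1}\|_\ell\le w^2\lambda^{w-1}\|v^l\|_\ell$. It remains to note that $\|v^0\|_\ell^2=\ell(1)$ and $\ell(p'^2)=\|Uv^t\|_\ell^2$. □

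**Lemma 3.4.** *For each $\delta>0$ there is $C$ such that, for all $S\ge2^{16}$ and every power of two $\lambda\le1/2$, there is a $\lambda$-test of size $S^C\lambda^{-2-\delta}$. It can be listed in space $O_\delta(\log(S/\lambda))$.*

*Proof.* Apply Lemma 3.3 with $w=2$ to the test of Lemma 3.2, for which $k=O(h)$. The new parameter is $(4/h)^t\le h^{-t/2}$, and the size is $S^{O(1)}h^{O(t)}$. So for every $\lambda_0\le1/2$ there is a $\lambda_0$-test of size $(S/\lambda_0)^{C_0}$, with $C_0$ absolute.

Apply Lemma 3.3 again with $t=w$, taking for $\lambda_0$ the largest power of two not exceeding $w^{-2}\lambda^{1/(w(w-1))}$. This gives a $\lambda$-test. Now $k^{2w^2}=O_w(S/\lambda_0)$, so its size is

$$O_w\big(S^{2wC_0+1}\lambda^{-(2w^2+2wC_0+1)/(w(w-1))}\big).$$

A large constant $w$ gives the claim. Each vector has a name of $O_\delta(\log(S/\lambda))$ bits, and its coordinates are sums of field traces computed from that name. This gives the space bound. □

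**Lemma 3.5.** *We have $I\in\mathcal X_j$. Moreover, for every $s\in\mathbb F_2^S$:*

*(i) some $X\succeq0$ in $\mathcal X_j$ has $\alpha(X)=\hat s$ and $\beta(X)=\widehat{f_j(s)}$;*

*(ii) every $X\succeq0$ in $\mathcal X_j$ satisfies $\|\beta(X)-\widehat{f_j(s)}\|_\infty\le8S\|\alpha(X)-\hat s\|_1$.*

*Proof.* The gates are bijections, so the uniform average satisfies (2.5). It gives $X=I$. Let $u^0=s$ and $u^t=g_t(u^{t-1})$. Taking $\ell_t$ to be evaluation at $u^t$ proves (i).

For (ii), each $\ell_t$ is $\mathcal A^+$-positive. Put $\eta=\lambda^2$, $p_t(u)=p(u+u^t)$ and $\epsilon_t=\ell_t(1-p_t^2)$. The function $1-p^2=\mathbb E_z(\chi_{\gamma(z)}-p)^2$ is a sum of squares from $\mathcal P(\mathcal A)$, and so is $1-p_t^2$.

Fix $t$ and a set of at most three wires. For each assignment $a$ to these wires, let $1_a$ be its indicator and put $\ell^a(f)=\ell_t(1_af)$. This functional is $\mathcal A$-positive, since $1_af^2=(1_af)^2$. Let $a^*$ be the assignment in $u^t$, and let $\omega=\sum_{a\ne a^*}\ell^a(1)\ge0$.

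For $a\ne a^*$, the translate of $\ell^a$ by $u^t$ is pinned, so $\ell^a(p_t^2)\le\eta\ell^a(1)$. Together with $\ell^{a^*}(1-p_t^2)\ge0$, this gives

$$(1-\eta)\omega\le\epsilon_t.\tag{3.1}$$

Now take the wires of $g_{t+1}$. On the support of $1_a$ the gate is a translation. So $p_{t+1}\circ g_{t+1}$ agrees there with a translate of $p$, and with $p_t$ when $a=a^*$. By (2.5),

$$\ell_{t+1}(p_{t+1}^2)\ge\ell^{a^*}(p_t^2)\ge\ell_t(p_t^2)-\eta\omega.$$

Hence $\epsilon_{t+1}\le\epsilon_t/(1-\eta)$. Apply (3.1) at $t=T$ to a single wire. Since $(1-\eta)^{T+1}\ge1/2$, the error in the corresponding entry of $\beta$ is $2\omega\le4\epsilon_0$.

To bound $\epsilon_0$, translate so that $s=0$, and use the seminorm $\|f\|=\ell_0(f^2)^{1/2}$. Telescoping along the prefixes of a listed vector $\gamma$ gives $\|\chi_\gamma-1\|\le\sum_i\|\chi_{e_i}-1\|$. Also $\|\chi_{e_i}-1\|^2=2|\alpha(X)_i-\hat s_i|$. Thus

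$$\epsilon_0=\mathbb E_z\|\chi_{\gamma(z)}-p\|^2\le\mathbb E_z\|\chi_{\gamma(z)}-1\|^2\le2S\|\alpha(X)-\hat s\|_1.\qquad\square$$

We turn to the conic problem. Let $B_0=I$ and $W_k=Y_kY_k^T$. On the set where $X_j\in\mathcal X_j$, $B_k\succ0$ and $B_{k-1}\succeq\kappa B_k$, define

$$\Phi(B,X)=\sum_{k=1}^R\kappa^{2k}\Big[\operatorname{tr}(W_kB_k^{-1})-\frac2\kappa\operatorname{tr}(B_{k-1}-\kappa B_k)^{1/2}\Big]+\frac1{n^2}\sum_{j=1}^{J+1}\kappa^{2jm}\|\alpha_j-2\beta_{j-1}\|^2.\tag{3.2}$$

Every term is convex, because $\operatorname{tr}(Y^TB^{-1}Y)$ is jointly convex and the trace of the square root is concave.

**Lemma 3.6.** *The instance is centered. For a strictly feasible $x$, put $B_k=\kappa^{-k}(I-\sum_{i\le k}H_iH_i^T)$. Then the infimum of (2.6) over the strictly feasible points with given $(B,X)$ is $\Phi(B,X)$.*

*Proof.* We have $\tau\ge\sigma$, $\sigma-\ln\sigma\ge1$ and $-\ln\det(I-HH^T)\ge\|H\|_F^2$. Completing squares in the $H_k$ gives $\varphi\ge1-n\sum_k\theta^{6k-2}$. On the other hand, $\varphi(x^0)=1+\|V\|_F^2\le1+n\theta^2$. The difference is below $1/40$.

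Let $H_{>k}=[H_{k+1},\dots,H_R]$. By (2.3), the least contribution of the $k$th group of columns to $\tau$ is

$$\min_{K'}\Big\{\|K'\|_F^2+\|\Sigma^{-1/2}(V_k-H_{>k}K')\|_F^2\Big\}=\operatorname{tr}V_k^T(\Sigma+H_{>k}H_{>k}^T)^{-1}V_k.$$

Here $\Sigma+H_{>k}H_{>k}^T=\kappa^kB_k$. The contribution is therefore $\kappa^{2k}\operatorname{tr}(W_kB_k^{-1})$ for $k\ge1$, and the last sum in (3.2) for $k=0$.

Finally, $H_kH_k^T=\kappa^{k-1}(B_{k-1}-\kappa B_k)$. Subject to this equation, $\operatorname{tr}H_k$ is largest at the positive semidefinite square root. Let $\sigma\to0$. □

In the next lemma, $B_{k-1}^{-1/2}$ acts as a price on $B_k$. The idle stages bring this price close to $I$, whatever the previous block did. At that price, a working stage charges the nuclear norm of $X_j$, which forces $X_j$ to be nearly positive semidefinite.

**Lemma 3.7.** *The function $\Phi$ has a minimizer at which $\|\beta_j-\hat s_j\|_\infty\le1/2$ for all $j\le J$.*

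*Proof.* Let $(B,X)$ minimize $\Phi$ on the compact convex set

$$\mathcal D:\qquad\Delta^{-1}I\preceq B_k\preceq\Delta I,\qquad X_j\in\mathcal X_j,\quad\|X_j\|_F\le2n.$$

On $\mathcal D$ we have $B_{k-1}-\kappa B_k\succeq(2\Delta)^{-1}I$ and $\Delta^{-1}I\preceq W_k\preceq\Delta I$. We prove the estimates and show that all inequalities defining $\mathcal D$ are strict at $(B,X)$. By convexity, $(B,X)$ is then a global minimizer.

(a) *One stage.* Vary only $B_k$, together with $X_j$ if $k=jm$. Put $P=B_{k-1}^{-1/2}$. Up to a constant, $\kappa^{-2k}\Phi$ differs from

$$\psi=\operatorname{tr}(PB_k)+\operatorname{tr}(W_kB_k^{-1})+n^{-2}\|\alpha_j-2\beta_{j-1}\|^2\tag{3.3}$$

by three errors. (The last term of $\psi$ is absent at an idle stage.)

- The first is the Taylor remainder of the square root. The second derivative of $\operatorname{tr}A^{1/2}$ in a direction $E$ has absolute value at most $\frac14\lambda_{\min}(A)^{-3/2}\|E\|_F^2$. So this error is at most $\kappa n\Delta^{7/2}$.
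- The second is the square root term of stage $k+1$, which is at most $2\kappa n\Delta^{1/2}$.
- The third is the term containing $\beta_j$, which is at most $36\kappa$.

Their sum is at most $\kappa\Delta^4=\Delta^{-8}$. Hence the variables of stage $k$ minimize $\psi$ over their range in $\mathcal D$ to within $2\Delta^{-8}$.

(b) *The matrices $B_k$.* Let $B^\sharp\succ0$ solve $B^\sharp PB^\sharp=W_k$. A unit eigenvector $v$ of $B^\sharp$ with eigenvalue $b$ satisfies $b^2\,v^TPv=v^TW_kv$. So the spectrum of $B^\sharp$ lies in $[\Delta^{-3/4},\Delta^{3/4}]$, and $B^\sharp$ is an admissible value of $B_k$. Expanding gives

$$2\Delta^{-8}\ge\psi(B_k)-\psi(B^\sharp)=\operatorname{tr}\big[P(B_k-B^\sharp)B_k^{-1}(B_k-B^\sharp)\big]\ge\Delta^{-3/2}\|B_k-B^\sharp\|_F^2.$$

Thus $\|B_k-B^\sharp\|_F\le\Delta^{-2}$, and the bounds on $B_k$ are strict.

At an idle stage, $B^\sharp=B_{k-1}^{1/4}$. In the operator norm this gives

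$$\|\ln B_k\|\le\tfrac14\|\ln B_{k-1}\|+\Delta^{-1}.$$

After $m-1$ idle stages, this norm is at most $4^{1-m}\ln\Delta+2\Delta^{-1}\le\zeta$. So at every working stage

$$(1-\zeta)I\preceq P\preceq(1+\zeta)I.\tag{3.4}$$

(c) *The matrices $X_j$.* Assume inductively that $\|\beta_{j-1}-\hat s_{j-1}\|_\infty\le1/2$, which holds for $j=1$. Put $a=2\beta_{j-1}$ and $\hat s=\hat s_{j-1}$. Then $1\le a_i\hat s_i\le3$, so $\hat s$ is the projection of $a$ onto $[-1,1]^S$.

Let $\nu=\max\{0,-\lambda_{\min}(X_j)\}$. Since $\operatorname{tr}X_j=n$, we have $\operatorname{tr}W_k^{1/2}\ge n+2\nu$. For $b>0$, the minimum of $b\operatorname{tr}B+\operatorname{tr}(WB^{-1})$ over $B\succ0$ is $2\sqrt b\operatorname{tr}W^{1/2}$. By (3.4), the first two terms of (3.3) therefore sum to at least $2(1-\zeta)(n+2\nu)$.

Compare with the matrix $X^\circ\succeq0$ of Lemma 3.5(i) and its own $B^\sharp$. This choice is admissible, since $\|X^\circ\|_F\le n$. Its first two terms sum to at most $2(1+\zeta)(n+n\zeta)$. Part (a) now gives

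$$3\nu+n^{-2}\big(\|\alpha_j-a\|^2-\|\hat s-a\|^2\big)\le8n\zeta.\tag{3.5}$$

The matrix $\tilde X=(X_j+\nu I)/(1+\nu)$ lies in $\mathcal X_j$ and is positive semidefinite. So $\tilde\alpha=\alpha(\tilde X)$ lies in $[-1,1]^S$, and $\alpha_j=(1+\nu)\tilde\alpha$. Convexity and the projection property give

$$\|\alpha_j-a\|^2\ge\|\tilde\alpha-a\|^2-6S\nu\ge\|\hat s-a\|^2+\|\tilde\alpha-\hat s\|^2-6S\nu.$$

As $6S\le n^2$, inequality (3.5) yields $2\nu+n^{-2}\|\tilde\alpha-\hat s\|^2\le8n^{-7}$. Hence $\nu\le4n^{-7}$ and $\|\tilde\alpha-\hat s\|_1\le3n^{-2}$. By Lemma 3.5(ii),

$$\|\beta_j-\hat s_j\|_\infty\le\nu+24/n\le1/2.$$

Also $\|X_j\|_F\le(1+2\nu)n<2n$, so this bound is strict too. □

We can now state the reduction.

**Theorem 3.8.** *For every $\delta>0$ there are a constant $C$ and a logarithmic-space algorithm with the following property. Given a reversible circuit with $S\ge2$ wires and $TJ$ gates, together with its input, the algorithm produces a centered instance of (2.1) over a homogeneous cone of rank $r$, and an integer $L$, such that*

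$$r\le S^CT^{2+\delta},\qquad L=O(J\log^2r).$$

*The dimension is polynomial in $r$ and $J$, and each coefficient has $O(L)$ bits. The output of the circuit is determined by the signs of $S$ specified coordinates of any $L$-bit solution.*

*Proof.* By Lemmas 3.1 and 3.4, $r=n+2\le2(T+1)|\mathcal A^+|+2\le S^CT^{2+\delta}$ for a suitable $C$. Since $m$ and $\log(1/\kappa)$ are $O(\log n)$, we have $L=O(J\log^2n)$. All data are dyadic, and Steps 1–5 can be carried out in logarithmic space. The instance is centered by Lemma 3.6.

Let $\beta_J^*$ be the value of $\beta_J$ at the minimizer of Lemma 3.7. The function $\Phi$ is a convex function plus the term $4n^{-2}\kappa^{2(J+1)m}\|\beta_J\|^2$. With Lemma 3.6, this shows that the optimal value is $\min\Phi$ and that

$$\langle c,x\rangle-\min\Phi\ge4n^{-2}\kappa^{2(J+1)m}\|\beta_J-\beta_J^*\|^2.$$

This holds at strictly feasible points, and by continuity at all feasible points. An $L$-bit solution therefore has $\|\beta_J-\beta_J^*\|<1/2$. So the sign vector of $\beta_J$, which is read from the last column of $V_0$, is $\hat s_J$. □

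**Theorem 3.9.** *Assume Hypothesis 2.1, and fix $a,\varepsilon>0$. No method finds an $L$-bit solution in $O(r^{1/2+a-\varepsilon})$ iterations for all centered instances over homogeneous cones of rank at most $r$ and all $L\le r^a$. This holds even for the cones (2.2) and instances of bit length polynomial in $r$.*

*Proof.* Suppose there is such a method. We may assume $\varepsilon<\min\{a,1\}$. Given a reversible circuit with $N$ gates, put

$$r=\lceil N^{1/(1/2+a-\varepsilon/2)}\rceil,\qquad T=\lceil r^{1/2-\varepsilon/4}\rceil,\qquad J=\lceil r^{a-\varepsilon/4}\rceil.$$

Then $TJ\ge N$. Pad with identity gates, and apply Theorem 3.8 with $\delta=\varepsilon/2$.

We have $T^{2+\delta}=O(r^{1-\varepsilon/4})$. If $S\le N^{\varepsilon'}$ for a small enough constant $\varepsilon'>0$, then for large $N$ the rank is at most $r$ and $L\le r^a$. The reduction has polylogarithmic depth. Followed by the method, it evaluates the circuit in polynomial size and depth

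$$r^{1/2+a-\varepsilon+o(1)}=N^{1-\Omega(1)}.$$

This contradicts the hypothesis. □

*Remark 3.10.* Under Hypothesis 2.1, an iteration bound $O(r^{a_1}L^{a_2})$ for this class requires both $a_1\ge1/2$ and $a_2\ge1$. To see this, take $a$ small for the first claim and large for the second.

## 4. Examples and Further Results

The first two examples show that the factor $L$ already matters for simpler cones. They share one estimate and apply to arbitrary circuits.

Take a NAND circuit with gates $x_g=1-a_gb_g$, $1\le g\le N$. Each of $a_g,b_g$ is an input bit or a variable $x_i$ with $i<g$. Let $x^*$ be the true values. In this section, $\theta$ is the largest power of two with $\kappa=\theta^2\le1/(400N)$. For $x\in\mathbb R^N$ put

$$h_g=\theta^ga_g,\qquad k_g=\theta^gb_g,\qquad v_g=\kappa^g(1-x_g),\qquad\rho_g=v_g-h_gk_g,$$

$$\Psi(x)=\|h\|^2+\|k\|^2+2\|\rho\|_\infty.$$

**Lemma 4.1.** *For all $x\in\mathbb R^N$, $\ \Psi(x)-\Psi(x^*)\ge\frac1{2N}\sum_g\kappa^g|x_g-x_g^*|$.*

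*Proof.* Let $d_g=|a_g-a_g^*|$ and $d_g'=|b_g-b_g^*|$. Put

$$E=\sum_g\kappa^g|x_g-x_g^*|,\qquad E_1=\sum_g\kappa^g(d_g+d_g'),\qquad Q=\sum_g\kappa^g(d_g^2+d_g'^2).$$

Gates read only earlier gates, so $E_1\le4\kappa E\le E/2$. Also $|x_g-x_g^*|\le d_g+d_g'+d_gd_g'+\kappa^{-g}|\rho_g|$. Summing gives $E\le E_1+Q/2+N\|\rho\|_\infty$, and hence $E\le N(Q+2\|\rho\|_\infty)$. Therefore

$$\Psi(x)-\Psi(x^*)\ge Q-2E_1+2\|\rho\|_\infty\ge(1/N-8\kappa)E\ge E/(2N).\qquad\square$$

So an error of at most $\kappa^N/(5N)$ in $\Psi$ determines $x_N^*$. This requires $L=O(N\log N)$ bits.

### Example 1: Rank Three

**Theorem 4.2.** *Evaluating a circuit with $N$ gates reduces in logarithmic space to finding an $O(N\log N)$-bit solution of a centered instance over a homogeneous cone of rank three. Hence the latter problem is P-hard. Under Hypothesis 2.1, no method solves it in $O(L^{1-\varepsilon})$ iterations for any fixed $\varepsilon>0$.*

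*Proof.* In $\mathcal C(1,N,N)$ impose $\xi=1$, $H=h^T$, $K=\operatorname{diag}(k)$ and $V=v^T$. Minimize $G+\tau$. At strictly feasible points,

$$G+\tau=\|h\|^2+\|k\|^2+\Sigma+\|\rho\|^2/\Sigma+\sigma\ge\Psi(x).$$

The inequality extends to all feasible points. At $x^*$ we have $\rho=0$, and letting $\Sigma,\sigma\to0$ shows that the optimal value is $\Psi(x^*)$. Now apply Lemma 4.1.

The same formula gives $\varphi\ge2$. At $x=0$ and $\Sigma=\sigma=1$ we have $\varphi\le2+4\kappa$, so this start is centered. For the last claim, a reversible circuit with $N$ gates is a NAND circuit with $O(N)$ gates. □

### Example 2: Semidefinite Problems

**Theorem 4.3.** *Evaluating a circuit with $N$ gates reduces in logarithmic space to finding an $O(N\log N)$-bit solution of a centered semidefinite instance of order $N^{1/2+o(1)}$. Under Hypothesis 2.1, no method solves all centered semidefinite instances of order $n$ with $L\le n^2$ in $O(n^{2-\varepsilon})$ iterations, for any fixed $\varepsilon>0$.*

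*Proof.* We use the induced matchings of Ruzsa and Szemerédi [27]. Behrend's construction [28] gives, in logarithmic space, a set $\mathcal B\subseteq\{1,\dots,l\}$ of size $l^{1-o(1)}$ with no three-term arithmetic progression. Choose $l=N^{1/2+o(1)}$ with $l|\mathcal B|\ge N$. Label the gates by distinct pairs $(i,d)$ with $1\le i\le l$ and $d\in\mathcal B$.

Let $H$ have $l$ rows, $2l$ left columns and $3l$ right columns. For the gate $g=(i,d)$, put $h_g$ in row $i$ and left column $i+d$, and put $k_g$ in row $i$ and right column $i+2d$. All other entries are zero.

Distinct gates have distinct pairs of columns. If a row $i'$ has entries in both columns of $g$, then $i'+d'=i+d$ and $i'+2d''=i+2d$ for some $d',d''\in\mathcal B$. This gives $d+d'=2d''$, so $i'=i$. Hence the entry of $H^TH$ at the column pair of $g$ is $h_gk_g$.

Minimize $\operatorname{tr}Z$ subject to

$$\begin{pmatrix}I&H\\H^T&Z\end{pmatrix}\succeq0,$$

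where the entry of $Z$ at the column pair of $g$ is $v_g$ and its other entries are free. The order is $6l$. The matrix $\Sigma=Z-H^TH\succeq0$ has the $\rho_g$ as off-diagonal entries. So

$$\operatorname{tr}Z=\|H\|_F^2+\operatorname{tr}\Sigma\ge\Psi(x),$$

with equality at $x^*$ and $\Sigma=0$. Now apply Lemma 4.1.

Here $\varphi=\|H\|_F^2+\operatorname{tr}\Sigma-\ln\det\Sigma\ge5l$. Take $x=0$, and let $\Sigma$ have unit diagonal and all other free entries zero. Then $\varphi\le5l+4\kappa$, so this start is centered.

For the last claim, pad with an identity block to an order $n=N^{1/2+o(1)}$ with $L\le n^2$. A method with $O(n^{2-\varepsilon})$ iterations would evaluate the circuit in depth $N^{1-\varepsilon/2+o(1)}$. □

### Example 3: Iterated Functions

The last example shows what a failure of the hypothesis would mean.

**Proposition 4.4.** *If Hypothesis 2.1 fails, there is $\varepsilon>0$ with the following property. For every polynomial-time map $f:\{0,1\}^k\to\{0,1\}^k$ and every large enough constant $d$, the $t$-fold iterate of $f$, with $t=k^d$, has circuits of polynomial size and depth $O(t^{1-\varepsilon})$.*

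*Proof.* We use Bennett's recursion [29]. For some constant $b$, the map $(x,y)\mapsto(x,y+f(x))$ has a reversible circuit with at most $k^b$ gates and wires that restores its work wires to zero.

Suppose we have such a circuit for the $k^i$-fold iterate. Apply it $k$ times along a chain of $k-1$ new registers, and then undo the first $k-1$ applications. This gives one for the $k^{i+1}$-fold iterate.

After $d$ levels there are $O(k^{d+b})$ gates and $O(dk^2+k^b)$ wires. Pad to $N=\Theta(k^{d+b})$ gates. If the hypothesis fails with exponent $2\varepsilon$, then for large $d$ this circuit has at most $N^{2\varepsilon}$ wires. It is therefore evaluated in depth $O(N^{1-2\varepsilon})=O(t^{1-\varepsilon})$. □

A method that violated the conclusion of Theorem 3.9 would thus give a polynomial speedup for every hash chain. Taking $f(M,x)=(M,x^2\bmod M)$, it would do the same for the time-lock puzzle of [19].

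## 5. Conclusion

Under Hypothesis 2.1, no method with parallelizable iterations improves the bound $O(\sqrt r\,L)$ by a polynomial factor for monotone LCPs over homogeneous cones. This holds whichever power of $r$ the accuracy $L$ is. A gap-reducing corrector, or any other parallelizable change to the steps, can therefore improve the worst case on this class only by subpolynomial factors.

Two cases are not resolved. For semidefinite problems, Theorem 4.3 exceeds the rank but does not reach $\sqrt n\,L$ at $L=n^2$. For linear programs over the orthant, an optimal basis is an $r$-bit certificate that can be checked by linear algebra. An analogue of Theorem 3.8 with $TJ$ far above $r$ would therefore give long computations very short certificates, so that range probably needs a different argument.
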